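\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Sharp moment exponents in Chv\'{a}tal-type inequalities for the central and noncentral $F$-distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be an $F$-random variable and let $M_r(X)=(E[X^r])^{1/r}$ for $r>0$. It is known that $P(X\le E[X])>1/2$. We prove that $P(X\le M_r(X))>1/2$ holds for all degrees of freedom if and only if $r\ge 1/3$, and that the infimum of $P(X\le\kappa M_{1/3}(X))-1/2$ is asymptotic to an explicit multiple of $(\kappa-1)^{3/4}$ as $\kappa\downarrow1$. The lower bounds extend to a class of infinitely divisible distributions containing all nondegenerate generalized Gamma convolutions. For singly or doubly noncentral $F$-distributions with integer degrees of freedom, the smallest admissible exponent is $1/2$.
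\end{abstract}

\section{Introduction and main results}

Fix $n\ge2$ and consider the binomial random variables with $n$ trials and integer mean $m$. By Chv\'{a}tal's theorem (\cite{BPR,Ja,Su}), the one least likely to be at most its mean is obtained by taking $m$ nearest to $2n/3$. The corresponding question about $P(X\le E[X])$ has since been answered for the Poisson, geometric and Pascal laws (\cite{LXH}), Gamma laws (\cite{SHS}), Weibull and Pareto laws (\cite{LHZ}), negative binomial laws (\cite{GTH}), and several other infinitely divisible families (\cite{HLZZ}).

For $a>0$, write $Y_a$ for a random variable with density $y^{a-1}e^{-y}/\Gamma(a)$ on $(0,\infty)$. An $F$-random variable with parameters $d_1,d_2$ can be represented as
\begin{equation}\label{F}
X_{d_1,d_2}=\frac{Y_a/a}{Y_b/b},\qquad a=\frac{d_1}{2},\quad b=\frac{d_2}{2},
\end{equation}
with independent numerator and denominator. Zhou, Lu and Hu \cite{ZLH} proved that the infimum of $P(X_{d_1,d_2}\le\kappa E[X_{d_1,d_2}])$ over integers $d_1\ge1$, $d_2\ge3$ is $0$ for $\kappa<1$ and $1/2$ for $\kappa=1$. They conjectured that it exceeds $1/2$ for $\kappa>1$.

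The constant $1/2$ cannot be raised, but the expectation can be replaced by something smaller. For a nonnegative random variable $X$, put
$$
M_r(X):=(E[X^r])^{1/r}\in[0,\infty],\qquad r>0.
$$
This quantity is nondecreasing in $r$, and $M_1(X)=E[X]$. We determine how far $r$ can be lowered. Define
$$
p_r(\kappa):=\inf_{d_1,d_2\in\mathbb N}P\big(X_{d_1,d_2}\le\kappa M_r(X_{d_1,d_2})\big),
$$
where the probability equals $1$ if the moment is infinite.

\begin{thm}\label{thm1}
(i) If $r\ge1/3$, then $P(X_{d_1,d_2}\le M_r(X_{d_1,d_2}))>1/2$ for all $d_1,d_2\in\mathbb N$, and
\begin{equation}\label{tri}
p_r(\kappa)\left\{
\begin{array}{ll}
=0,&\mbox{if}\quad 0<\kappa<1,\\
=\frac12,&\mbox{if}\quad\kappa=1,\\
>\frac12,&\mbox{if}\quad\kappa>1.
\end{array}\right.
\end{equation}

(ii) If $0<r<1/3$, then $p_r(1)\le p_r(\kappa)<1/2$ for some $\kappa>1$.

(iii) As $\varepsilon\downarrow0$,
$$
p_{1/3}(1+\varepsilon)-\frac12\sim C_0\,\varepsilon^{3/4},\qquad C_0:=\frac{4}{3\sqrt{2\pi}}\Big(\frac{7}{135}\Big)^{1/4}.
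$$
\end{thm}

The lower bounds hold for many other distributions. Let $\mathcal K$ be the class of random variables $X\ge0$ such that
\begin{equation}\label{LT}
E[e^{-sX}]=\exp\Big\{-cs-\int_0^\infty(1-e^{-sy})\frac{k(y)}{y}dy\Big\},\qquad s\ge0,
\end{equation}
where $c\ge0$, the function $k$ is positive and log-convex on $(0,\infty)$, and $\int_0^\infty k(y)(1+y)^{-1}dy<\infty$. The choice $c=0$, $k(y)=ae^{-y/\theta}$ gives $\theta Y_a$. Completely monotone functions $k$ are log-convex, and they give the nondegenerate generalized Gamma convolutions. Hence $\mathcal K$ contains $X_{d_1,d_2}$ for all real $d_1,d_2>0$, the Pareto, log-normal and inverse Gaussian variables, and positive definite quadratic forms in a standard Gaussian vector (see \cite[Chapters 3--5]{Bo}).

\begin{thm}\label{thm2}
For $0<r<1$ and $\kappa>0$,
\begin{equation}\label{gdef}
\inf_{X\in\mathcal K}P(X\le\kappa M_r(X))=g_r(\kappa):=\inf_{a>0}P(Y_a\le\kappa M_r(Y_a)).
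\end{equation}
The infimum over $F$-random variables with real parameters $d_1,d_2>0$ has the same value. Moreover, every $X\in\mathcal K$ satisfies
\begin{equation}\label{strict}
P(X\le M_{1/3}(X))>\frac12.
\end{equation}
\end{thm}

Noncentrality changes the critical exponent. Let $\mathcal F$ be the class of doubly noncentral $F$-random variables
\begin{equation}\label{NF}
X=\frac{|Z_1+u_1|^2/d_1}{|Z_2+u_2|^2/d_2},\qquad d_i\in\mathbb N,\quad u_i\in\mathbb R^{d_i},
\end{equation}
where $Z_1,Z_2$ are independent standard Gaussian vectors in $\mathbb R^{d_1},\mathbb R^{d_2}$. Put
$$
q_r(\kappa):=\inf_{X\in\mathcal F}P(X\le\kappa M_r(X)).
$$
Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$.

\begin{thm}\label{thm3}
(i) If $r\ge1/2$, then $P(X\le M_r(X))>1/2$ for all $X\in\mathcal F$, and \eqref{tri} holds with $q_r$ in place of $p_r$. More precisely, for $\kappa>1$,
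\begin{equation}\label{explicit}
q_r(\kappa)\ge\Phi\Big(\kappa^{1/4}\varphi\big(\Phi^{-1}(\kappa^{-1/4})\big)\Big).
\end{equation}

(ii) If $0<r<1/2$, then $q_r(1)\le q_r(\kappa)<1/2$ for some $\kappa>1$. This remains true if the infimum is restricted to $d_1=1$ and $u_2=0$.

(iii) As $\varepsilon\downarrow0$,
$$
\frac{1+o(1)}{4\sqrt\pi}\le\frac{q_{1/2}(1+\varepsilon)-\frac12}{\varepsilon\sqrt{\log(1/\varepsilon)}}\le\frac{1+o(1)}{2\sqrt\pi}.
$$
\end{thm}

\begin{rem}
(i) The case $r=1$ of Theorem \ref{thm1} contains the theorem and the conjecture of \cite{ZLH}. For $r=1/3$ the moment is finite also when $d_2=1,2$. Since $1/X_{d_1,d_2}$ has the law of $X_{d_2,d_1}$, the median of every central $F$-random variable $X$ lies strictly between $(E[X^{-1/3}])^{-3}$ and $(E[X^{1/3}])^3$.

(ii) The median was compared with the mean by Groeneveld and Meeden \cite{GM} for the Gamma, beta and $F$-distributions, and by Sen \cite{Se} for noncentral chi-square distributions. Sz\'{e}kely and Bakirov \cite{SB} found the extremal probabilities of nonnegative Gaussian quadratic forms with a given mean. For recent bounds on the beta median, which determines the central $F$ median, see Lyon \cite{Ly}. To our knowledge, the optimal exponents above have not been determined before.

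(iii) The number $1/3$ is the exponent in the Wilson--Hilferty approximation \cite{WH}. Lemma \ref{cube} applies the reflection method of \cite{GM} and van Zwet \cite{vZ}. Perturbing an extremal law and then using unimodality is the strategy of \cite{SB}; here we perturb the L\'{e}vy measure under a fractional moment constraint. The use of Ehrhard's inequality in Section 2.4 follows Kwapie\'{n} \cite{Kw}, who showed that the median of a convex function of a Gaussian vector is at most its mean.
\end{rem}

\section{Proofs}

Let $G_a$ and $m(a)$ be the distribution function and the median of $Y_a$, and put
$$
\mu_r(a):=M_r(Y_a)=\big(\Gamma(a+r)/\Gamma(a)\big)^{1/r}.
$$
As $a\to\infty$ through real values,
\begin{equation}\label{exp}
\mu_r(a)=a+\frac{r-1}{2}+\frac{1-r^2}{24a}+O(a^{-2}),\qquad
m(a)=a-\frac13+\frac{8}{405a}+O(a^{-2}).
\end{equation}
The first expansion follows from Stirling's series, and the second is proved in \cite{BP}.

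As $b\to\infty$, we have $b/Y_b\to1$ in probability and $M_r(b/Y_b)=b(\Gamma(b-r)/\Gamma(b))^{1/r}\to1$. Suppose that $U>0$ is independent of $Y_b$, has a continuous distribution function, and satisfies $M_r(U)<\infty$. Then
\begin{equation}\label{limit}
\lim_{b\to\infty}P\big(bU/Y_b\le\kappa M_r(bU/Y_b)\big)=P(U\le\kappa M_r(U)).
\end{equation}

\subsection{Case of the Gamma distribution}

\begin{lem}\label{cube}
For every $a>0$, we have $m(a)<\mu_{1/3}(a)$.
\end{lem}
{\bf Proof.} The variable $V=Y_a^{1/3}$ has median $m=m(a)^{1/3}$. Its density is $f(v)=3v^{3a-1}e^{-v^3}/\Gamma(a)$ for $v>0$, and $f(v)=0$ otherwise. For $0<t<1$,
\begin{align*}
\frac12\log\frac{f(m+mt)}{f(m-mt)}&=\frac{3a-1}{2}\log\frac{1+t}{1-t}-m^3(3t+t^3)\\
&=(3t+t^3)\Big[(3a-1)\Big(\frac13+\sum_{j\ge2}\frac{t^{2j}}{(2j+1)(3+t^2)}\Big)-m^3\Big].
\end{align*}
The square bracket is negative if $3a\le1$, and strictly increasing in $t$ if $3a>1$. Also $f(m+s)>0=f(m-s)$ for $s\ge m$. So there is $s_0\in[0,m]$ such that $f(m+s)-f(m-s)$ is negative on $(0,s_0)$ and positive on $(s_0,\infty)$.

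Consequently, the function $D(s):=P(V>m+s)-P(V<m-s)$ increases strictly on $[0,s_0]$ and decreases strictly on $[s_0,\infty)$. Since $D(0)=D(\infty)=0$, it is positive on $(0,\infty)$. Thus $E[V]-m=\int_0^\infty D(s)ds>0$. \hfill$\Box$

\begin{lem}\label{asym}
We have $g_{1/3}(\kappa)>1/2$ for $\kappa>1$, and
$$
g_{1/3}(1+\varepsilon)-\frac12\sim C_0\varepsilon^{3/4}\quad\mbox{as }\varepsilon\downarrow0.
$$
The same asymptotic formula holds if the infimum defining $g_{1/3}$ is restricted to $2a\in\mathbb N$.
\end{lem}
{\bf Proof.} Put $\Delta(a,\varepsilon):=G_a((1+\varepsilon)\mu_{1/3}(a))-1/2$. This function is continuous, and Lemma \ref{cube} gives
$$
0<\Delta(a,0)\le\Delta(a,\varepsilon)<\frac12.
$$
As $a\to0$, we have $\mu_{1/3}(a)\sim(\Gamma(1/3)a)^3$. Since $G_a(x)\ge e^{-x}x^a/\Gamma(a+1)$, it follows that $\Delta(a,0)\to1/2$. For fixed $\varepsilon>0$, the law of large numbers gives $\Delta(a,\varepsilon)\to1/2$ as $a\to\infty$. Hence $\Delta(\cdot,\varepsilon)$ attains a positive minimum at some point $a_\varepsilon$. This proves the first claim.

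Suppose that $a\to\infty$ and $\varepsilon\sqrt a\to0$. By \eqref{exp}, the interval $[m(a),(1+\varepsilon)\mu_{1/3}(a)]$ has length asymptotic to $\varepsilon a+7/(405a)$ and lies within distance $o(\sqrt a)$ of $a$. By Stirling's formula, the density of $Y_a$ is uniformly asymptotic to $(2\pi a)^{-1/2}$ on this interval. Therefore
\begin{equation}\label{Delta}
\Delta(a,\varepsilon)\sim\frac1{\sqrt{2\pi}}\Big(\varepsilon a^{1/2}+\frac{7}{405}a^{-3/2}\Big).
\end{equation}
The right side has minimum $C_0\varepsilon^{3/4}$, attained at $a=(7/(135\varepsilon))^{1/2}$. Taking the nearest $a$ with $2a\in\mathbb N$ gives the upper bound for both infima.

In particular $\Delta(a_\varepsilon,\varepsilon)\to0$. As $\Delta(\cdot,0)$ is bounded away from zero on bounded sets, we must have $a_\varepsilon\to\infty$. The central limit theorem then gives
$$
\Delta(a_\varepsilon,\varepsilon)=\Phi(\varepsilon\sqrt{a_\varepsilon})-\frac12+o(1),
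$$
so $\varepsilon\sqrt{a_\varepsilon}\to0$. Thus \eqref{Delta} applies at $a_\varepsilon$ and gives the lower bound. \hfill$\Box$

\subsection{Case of the class $\mathcal K$}

In this subsection $0<r<1$. A law of the form \eqref{LT} with nonincreasing $k\not\equiv0$ is self-decomposable. We use two known properties of such a law: it is unimodal (Yamazato \cite{Ya}; see also \cite[Section 53]{Sa}), and it has a density that is continuous on $(c,\infty)$ (\cite[Section 28]{Sa}). Both apply in $\mathcal K$, because convexity and the integrability condition force $k$ to decrease to zero.

For $n\in\mathbb N$, let $\mathcal C_n$ be the set of positive log-convex functions $k$ on $[0,\infty)$ such that $e^{y/n}k(y)$ is nonincreasing and $e^{ny}k(y)$ is nondecreasing. Sums of log-convex functions are log-convex, so $\mathcal C_n$ is closed under addition and under multiplication by positive constants.

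For $k\in\mathcal C_n$, let $X_k$ have the law \eqref{LT} with $c=0$. Since $k(0)e^{-ny}\le k(y)\le k(0)e^{-y/n}$, we have, in the usual stochastic order,
\begin{equation}\label{st}
Y_{k(0)}/n\le_{st}X_k\le_{st}nY_{k(0)}.
\end{equation}
In particular $X_k$ has no atom at zero. Differentiating \eqref{LT} gives
$$
E[X_ke^{-sX_k}]=E[e^{-sX_k}]\int_0^\infty e^{-sy}k(y)dy.
$$
So $X_k$ has the density $f_k(z)=z^{-1}E[k(z-X_k);X_k\le z]$, which is continuous on $(0,\infty)$ and satisfies
\begin{equation}\label{dens}
0<f_k(z)\le k(0)/z,\qquad z>0.
\end{equation}
We set $f_k=0$ on $(-\infty,0]$.

Fix $x>0$, and let $\psi_1(z):=z^r$ and $\psi_2(z):={\bf 1}_{\{z>x\}}$. For $k,l\in\mathcal C_n$ and $i=1,2$, define
$$
h_{i,k}(y):=E[\psi_i(X_k+y)-\psi_i(X_k)],\qquad D_i(k,l):=\int_0^\infty h_{i,k}(y)\frac{l(y)}{y}dy.
$$
For $y>0$ we have
\begin{equation}\label{dom}
0<h_{1,k}(y)\le y^r,\qquad 0<h_{2,k}(y)\le\frac{2(1+k(0))}{x}\,y.
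\end{equation}
The last bound follows from \eqref{dens} if $y\le x/2$ and is trivial otherwise. Hence $0<D_i(k,l)<\infty$.

\begin{lem}\label{der}
For $k,l\in\mathcal C_n$, $\eta\in\mathbb R$ and $i=1,2$,
$$
\frac{d}{dt}\Big|_{t=0+}E\big[\psi_i(X_{(1-\eta t)k+tl})\big]=D_i(k,l)-\eta D_i(k,k).
$$
\end{lem}
{\bf Proof.} Take $j\in\mathcal C_n$. The function $\Psi(z):=E[\psi_i(X_j+z)]$ is nondecreasing and locally absolutely continuous on $[0,\infty)$. Let $(L_t)$ be a driftless subordinator with L\'{e}vy measure $l(y)dy/y$, independent of $X_j$. Then $X_j+L_t$ has the law of $X_{j+tl}$.

The jump intervals $(L_{\tau-},L_\tau)$, $\tau\le t$, cover $[0,L_t]$ up to a Lebesgue null set. Hence
$$
\Psi(L_t)-\Psi(0)=\sum_{\tau\le t}[\Psi(L_\tau)-\Psi(L_{\tau-})].
$$
Taking expectations by the compensation formula, we obtain
\begin{equation}\label{comp}
E[\psi_i(X_{j+tl})]-E[\psi_i(X_j)]=\int_0^tD_i(j+\tau l,l)d\tau.
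\end{equation}

The law of $X_{sk+tl}$ has no atoms and is weakly continuous in $(s,t)\in(0,\infty)\times[0,\infty)$. So $h_{i,sk+tl}(y)$ is continuous in $(s,t)$ for each $y$. By \eqref{dom} and dominated convergence, $D_i(sk+tl,k)$ and $D_i(sk+tl,l)$ are continuous as well. Applying \eqref{comp} in the directions $k$ and $l$ shows that they are the partial derivatives of $E[\psi_i(X_{sk+tl})]$ in $s$ and $t$. The chain rule finishes the proof. \hfill$\Box$

\medskip
The density $f_k$ need not be log-concave. The next lemma uses instead the unimodality of its exponential tilts.

\begin{lem}\label{sign}
Let $k\in\mathcal C_n$, $\beta>0$ and $h:=\beta h_{1,k}-h_{2,k}$. If $h$ takes a negative value, then there are $0\le y_1<y_2<\infty$ such that $h<0$ on $(y_1,y_2)$ and $h>0$ on $(0,y_1)\cup(y_2,\infty)$.
\end{lem}
{\bf Proof.} The function $h$ is continuous on $[0,\infty)$, with $h(0)=0$ and $h(\infty)=\infty$. For $y>0$, $y\ne x$,
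$$
h'(y)=w(y)-f_k(x-y),\qquad w(y):=\beta rE[(X_k+y)^{r-1}].
$$
Since $r<1$, the function $w$ is positive and strictly decreasing. By H\"older's inequality and the strict log-convexity of $y\mapsto(z+y)^{r-1}$, it is also strictly log-convex.

Suppose that $0<z_1<z_2<z_3$ and that $w(z_i)\le f_k(x-z_i)$ for $i=1,3$. In particular $z_3<x$. Choose $A,\lambda>0$ with $w(z_i)=Ae^{-\lambda z_i}$ for $i=1,3$. After normalization, $e^{-\lambda z}f_k(z)$ is the density of the law \eqref{LT} with $c=0$ and with $k(y)$ replaced by $e^{-\lambda y}k(y)$. This law is self-decomposable, hence unimodal. Therefore $y\mapsto e^{\lambda y}f_k(x-y)$, being at least $A$ at $z_1$ and $z_3$, is at least $A$ at $z_2$. Thus
$$
f_k(x-z_2)\ge Ae^{-\lambda z_2}>w(z_2).
$$

It follows that the set $\{y>0:w(y)\le f_k(x-y)\}$ is a possibly empty subinterval of $(0,x)$, and that $h'<0$ in its interior. So there are $0\le v_1\le v_2\le x$ such that $h$ increases strictly on $[0,v_1]$, decreases strictly on $[v_1,v_2]$, and increases strictly on $[v_2,\infty)$. Together with $h(0)=0$ and $h(\infty)=\infty$, this gives the assertion. \hfill$\Box$

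\begin{lem}\label{ext}
For every $j\in\mathcal C_n$ and $x>0$, there are $a,\theta>0$ such that
$$
M_r(\theta Y_a)\le M_r(X_j)\quad\mbox{and}\quad P(\theta Y_a\le x)\le P(X_j\le x).
$$
\end{lem}
{\bf Proof.} We maximize $P(X_k>x)$ over all $k\in\mathcal C_n$ with $E[X_k^r]\le E[X_j^r]$. The supremum is positive. Along a maximizing sequence, $k(0)$ is bounded above by the first inequality in \eqref{st}, and bounded away from zero by the second. The functions $\log k$ are $n$-Lipschitz, so a subsequence of the $k$'s converges locally uniformly to an element of $\mathcal C_n$. Dominated convergence in \eqref{LT} gives convergence in law. The limit law has no atoms, and it satisfies the moment constraint by Fatou's lemma. Hence a maximizer $k$ exists. It suffices to show that $k(y)=ae^{-y/\theta}$ for some $a,\theta>0$.

Put $\beta:=D_2(k,k)/D_1(k,k)$ and $h:=\beta h_{1,k}-h_{2,k}$. Then
\begin{equation}\label{zero}
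\int_0^\infty h(y)\frac{k(y)}{y}dy=0.
\end{equation}
Since $h(\infty)=\infty$, the function $h$ takes a negative value. Let $y_1,y_2$ be given by Lemma \ref{sign}, and let $l(y)=ae^{-y/\theta}$ agree with $k$ at $y_1$ and $y_2$. The slope of $\log l$ is that of a chord of $\log k$, so $l\in\mathcal C_n$. By log-convexity, $k\le l$ on $[y_1,y_2]$ and $k\ge l$ elsewhere. Thus $h\cdot(k-l)\ge0$.

Assume that $k\ne l$. Since $h$ has at most two positive zeros, $\int_0^\infty h(y)(k(y)-l(y))dy/y>0$. By \eqref{zero}, this says that $\beta D_1(k,l)<D_2(k,l)$. We can therefore choose $\eta$ with
$$
\frac{D_1(k,l)}{D_1(k,k)}<\eta<\frac{D_2(k,l)}{D_2(k,k)}.
$$
For small $t>0$, the function $k_t:=(1-\eta t)k+tl$ belongs to $\mathcal C_n$, and Lemma \ref{der} gives
$$
E[X_{k_t}^r]<E[X_k^r],\qquad P(X_{k_t}>x)>P(X_k>x).
$$
This contradicts the maximality of $k$. Hence $k=l$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm2}.} Lemma \ref{ext} with $x=\kappa M_r(X_j)$ yields
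\begin{equation}\label{cone}
P(X_j\le\kappa M_r(X_j))\ge P(\theta Y_a\le\kappa M_r(\theta Y_a))\ge g_r(\kappa),\qquad j\in\bigcup_n\mathcal C_n.
\end{equation}

Now let $X\in\mathcal K$ be given by $(c,k)$. We may assume that $M_r(X)<\infty$. Enumerate the positive rationals, and let $\log l_i$ be a supporting line of $\log k$ at the $i$th one. These lines have negative slopes, and $k_n:=\max(l_1,\dots,l_n)\uparrow k$ on $(0,\infty)$. The function
$$
j_n(y):=k_n(y)+cne^{-ny}
$$
belongs to $\mathcal C_N$ for some $N$. The variable $X_{j_n}$ has the law of the independent sum $X_{k_n}+Y_{cn}/n$, where $Y_0:=0$, and so it converges in law to $X$. Since $X_{k_n}\le_{st}X-c$,
$$
E[X_{j_n}^r]\le E[X^r]+E\big[|Y_{cn}/n-c|^r\big]=E[X^r]+o(1).
$$
Thus any $x>\kappa M_r(X)$ exceeds $\kappa M_r(X_{j_n})$ for large $n$, and \eqref{cone} gives
$$
P(X\le x)\ge\limsup_{n\to\infty}P(X_{j_n}\le x)\ge g_r(\kappa).
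$$
Letting $x\downarrow\kappa M_r(X)$ proves the lower bound in \eqref{gdef}. The reverse inequality holds already for $F$-random variables with real parameters, by \eqref{F} and \eqref{limit}.

To prove \eqref{strict}, we may assume that $M:=M_{1/3}(X)$ is finite. As $M>c$, the density of $X$ is bounded near $M$. By \eqref{gdef} and Lemma \ref{asym}, as $\varepsilon\downarrow0$,
$$
P(X\le M)=P(X\le(1+\varepsilon)M)-O(\varepsilon)\ge\frac12+(C_0+o(1))\varepsilon^{3/4}-O(\varepsilon).
$$
The right side exceeds $1/2$ for small $\varepsilon$. \hfill$\Box$

\subsection{Case of the central $F$-distribution}

{\bf Proof of Theorem \ref{thm1}.} By \eqref{limit}, for every $r>0$,
\begin{equation}\label{upper}
p_r(\kappa)\le\inf_{2a\in\mathbb N}G_a(\kappa\mu_r(a)).
\end{equation}
Let $a\to\infty$. By \eqref{exp} and the central limit theorem, we obtain $p_r(\kappa)=0$ for $\kappa<1$ and $p_r(1)\le1/2$.

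If $r\ge1/3$, then $M_r\ge M_{1/3}$. Theorem \ref{thm2} now gives $P(X_{d_1,d_2}\le M_r(X_{d_1,d_2}))>1/2$ and $p_r(\kappa)\ge g_{1/3}(\kappa)$. Together with Lemma \ref{asym} and \eqref{upper}, this proves (i) and (iii).

If $r<1/3$, then by \eqref{exp} there is $a$ with $2a\in\mathbb N$ and $\mu_r(a)<m(a)$. For $1\le\kappa<m(a)/\mu_r(a)$, inequality \eqref{upper} gives $p_r(\kappa)<1/2$. This proves (ii). \hfill$\Box$

\subsection{Case of the noncentral $F$-distribution}

We use the following consequence of Ehrhard's inequality \cite{Eh}: if $W$ is a real-valued convex function of a standard Gaussian vector, then $x\mapsto\Phi^{-1}(P(W\le x))$ is concave on the interval where it is finite. The reciprocal of a norm is not a convex function, but the next lemma shows that its law can be realized by one.

\begin{lem}\label{recip}
Let $d_2\ge2$ and $S:=1/|Z_2+u_2|$. There is a convex function $\Lambda:\mathbb R\to(0,\infty)$ such that $S$ has the law of $\Lambda(Z)$.
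\end{lem}
{\bf Proof.} Put $\nu=d_2/2-1$. The density of $|Z_2+u_2|$ at $\rho>0$ is proportional to $\rho^{d_2-1}e^{-\rho^2/2}\Omega(|u_2|\rho)$, where
$$
\Omega(z):=\Gamma(\nu+1)\Big(\frac2z\Big)^\nu I_\nu(z)=\prod_{n\ge1}\Big(1+\frac{z^2}{j_{\nu,n}^2}\Big).
$$
Here $I_\nu$ is the modified Bessel function, and $j_{\nu,n}$ are the positive zeros of the Bessel function $J_\nu$ (see \cite[Section 15.41]{Wa}). With the summable sequence $c_n:=|u_2|^2/j_{\nu,n}^2$, the density of $S$ is
$$
f(x)=Cx^{-d_2-1}e^{-1/(2x^2)}\prod_{n\ge1}\Big(1+\frac{c_n}{x^2}\Big),\qquad x>0.
$$
Since $\Omega(z)\le e^z$ for $z\ge0$, setting $f=0$ on $(-\infty,0]$ makes $f$ continuous on $\mathbb R$.

Let $F$ be the distribution function of $S$, and let $N$ be any normal distribution function, with variance $\sigma^2>0$. For $x>0$, direct differentiation gives
$$
x^4\Big(\log\frac{f}{N'}\Big)''(x)=-3+(d_2+1)x^2+\frac{x^4}{\sigma^2}+\sum_{n\ge1}2c_n\cdot\frac{x^2}{x^2+c_n}\cdot\frac{3x^2+c_n}{x^2+c_n}.
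$$
The right side is strictly increasing, so it has at most one zero. By Rolle's theorem, $f-N'$ has at most three zeros in $(0,\infty)$, and it has none in $(-\infty,0]$. Since $F-N$ tends to zero at $\pm\infty$, Rolle's theorem also shows that $F-N$ has at most two real zeros.

The function $T:=\Phi^{-1}\circ F$ is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Suppose that it is not concave. Lowering a suitable chord slightly, we find an increasing affine function $\ell$ and points $0<x_1<x_2<x_3$ at which $T-\ell$ has the signs $+,-,+$. For $N=\Phi\circ\ell$, the function $F-N$ then has the signs $-,+,-,+$ at $0,x_1,x_2,x_3$. This gives three zeros, a contradiction. Hence $T$ is concave, and we take $\Lambda=T^{-1}$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm3}.} (i) Since $q_r\le p_r$, Theorem \ref{thm1} gives $q_r(\kappa)=0$ for $\kappa<1$ and $q_r(1)\le1/2$. For the lower bounds it is enough to treat $r=1/2$. Let $X$ be as in \eqref{NF}. If $d_2=1$, then $M_{1/2}(X)=\infty$, so assume that $d_2\ge2$.

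The variables $R:=|Z_1+u_1|$ and $S=1/|Z_2+u_2|$ are independent and integrable. Put
$$
W:=\frac12\Big(\frac{R}{E[R]}+\frac{S}{E[S]}\Big),\qquad t:=\kappa^{1/4}\ge1.
$$
Then $E[W]=1$, and the arithmetic-geometric mean inequality gives
\begin{equation}\label{amgm}
P(X\le\kappa M_{1/2}(X))=P\big(RS\le t^2E[R]E[S]\big)\ge P(W\le t).
\end{equation}

By Lemma \ref{recip}, $W$ has the law of a convex function of a standard Gaussian vector in $\mathbb R^{d_1+1}$. It also has a positive density on $(0,\infty)$. Therefore $H(x):=\Phi^{-1}(P(W\le x))$ is a concave increasing bijection from $(0,\infty)$ onto $\mathbb R$, and $W$ has the law of $H^{-1}(Z)$. The function $H^{-1}$ is positive and convex. Using a supporting line at $H(t)$, whose slope $\sigma$ is positive, we get
\begin{equation}\label{supp}
1=E[H^{-1}(Z)]\ge E\big[\big(t+\sigma(Z-H(t))\big)_+\big].
\end{equation}

If $t=1$, the right side is strictly larger than $1-\sigma H(1)$. Thus $H(1)>0$, that is, $P(W\le1)>1/2$. If $t>1$, let $z:=\Phi^{-1}(1/t)$. Then \eqref{supp} implies
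$$
1\ge E\big[t+\sigma(Z-H(t));\,Z>-z\big]=1+\sigma\Big(\varphi(z)-\frac{H(t)}{t}\Big),
$$
so $H(t)\ge t\varphi(z)$. In view of \eqref{amgm}, this proves \eqref{explicit} and completes (i).

(ii) Take $d_1=1$, $u_1=u>0$ and $u_2=0$, and let $d_2\to\infty$. By \eqref{limit}, for every $r>0$,
\begin{equation}\label{ncupper}
q_r(\kappa)\le P(U\le\kappa M_r(U)),\qquad U:=(Z+u)^2.
\end{equation}
Let $0<r<1/2$. There is a constant $C_r$ such that
$$
\big||1+v|^{2r}-1-2rv-r(2r-1)v^2\big|\le C_r|v|^3,\qquad v\in\mathbb R.
$$
Hence
$$
E[U^r]=u^{2r}\big(1+r(2r-1)u^{-2}+O(u^{-3})\big)<u^{2r}
$$
for large $u$. Fix such a $u$ and put $\kappa:=u^2/M_r(U)>1$. The right side of \eqref{ncupper} then equals $P(-2u\le Z\le0)<1/2$.

(iii) Let $\kappa=1+\varepsilon$. We have $1-\kappa^{-1/4}\sim\varepsilon/4$, and $\varphi(\Phi^{-1}(1-p))\sim p\sqrt{2\log(1/p)}$ as $p\downarrow0$. The lower bound now follows from \eqref{explicit}.

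For the upper bound, take $u=\sqrt{2\log(1/\varepsilon)}$ in \eqref{ncupper}. Since $E|Z+u|\le u+2\varphi(u)\le u+\varepsilon$, we obtain
$$
q_{1/2}(1+\varepsilon)\le\Phi\big(\sqrt{1+\varepsilon}\,(u+\varepsilon)-u\big)=\frac12+(1+o(1))\frac{\varepsilon u}{2\sqrt{2\pi}},
$$
as required. \hfill$\Box$

\begin{rem}
(i) In \eqref{strict}, the log-convexity of $k$ cannot be relaxed to monotonicity. The choice $c=0$, $k={\bf 1}_{(0,1)}$ gives a Dickman variable $X$. It has mean $1$ and density $e^{-\gamma}$ on $(0,1)$, where $\gamma$ is Euler's constant. It also has the law of $V(1+X)$, with $V$ uniform on $(0,1)$ and independent of $X$. By Jensen's inequality, $E[X^{1/3}]\le\frac34\cdot2^{1/3}$. Hence
$$
P(X\le M_{1/3}(X))\le\frac{27}{32}e^{-\gamma}<0.48.
$$

(ii) Theorem \ref{thm2} identifies the infimum for real degrees of freedom. For integer degrees of freedom and a fixed $\kappa>1$, we have not determined the exact values of $p_{1/3}(\kappa)$ and $q_{1/2}(\kappa)$.
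\end{rem}

\end{document}
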